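\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Enc}{\mathrm{Enc}_{\mathrm{EFS}}}

\title{In-Context Sampling by Averaging: A Short Proof that\\ Transformers Approximate Estimation-Free Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adibi, Jafari, Ghavamzadeh and Daneshmand proved that a softmax transformer with fixed weights can approximate a forward--backward particle sampler whose data are given in the prompt. Their proof builds the interaction force from Gaussian attention kernels and follows the approximation errors through every iteration. We give a proof of about a page, for the same architecture, prompt and readout. The output of the sampler is a continuous symmetric function of the particles. By the Stone--Weierstrass theorem, it is close to a linear combination of exponentials of \emph{averages over the tokens}. Once the exponential is replaced by a piecewise-linear function, a transformer evaluates this sum exactly, one term per layer, so there is no error to propagate. The argument needs only one uniform attention head, and it also works under a causal mask.
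\end{abstract}

\section{Introduction}

In-context learning is the ability of a trained model to take its task from the prompt while its weights stay fixed~\cite{brown}. Its theory began with prediction problems such as regression~\cite{garg}. Adibi et al.~\cite{adibi} carried that theory over to generation, where the model must compute a map
\[
\underbrace{(x_1,\ldots,x_N,\ \text{reference point})}_{\text{prompt}}
\quad\longmapsto\quad
\underbrace{\text{new sample}}_{\text{readout}}.
\]
After a result on closed-form diffusion, which they describe as a warm-up, they prove their main theorem~\cite[Theorem~2]{adibi}. It says that transformers uniformly approximate an explicit discretization of Estimation-Free Sampling (EFS)~\cite{efs}.

Their proof imitates the sampler. A Laplace integral and a quadrature rule turn the repulsive force into a sum of Gaussian kernels. Each kernel is recovered from an attention head by approximately undoing the softmax normalization. Gates direct the updates to the proper tokens, the forward trajectory is stored for the backward pass, and two stability estimates bound the accumulated error. The theorem itself concerns only the last iterate, which suggests a question:
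\begin{center}
\emph{Which properties of the sampler does the theorem need?}
\end{center}
We show that continuity and symmetry suffice, and that using nothing else makes the proof short. The one constraint to respect is the token dimension. The encoding fixes it, so it cannot grow with the number of particles or with the accuracy.

\subsection*{Contributions}

\emph{A short proof of the full theorem.} We approximate the sampler's output once, before any transformer is built, and then realize the approximant exactly. This removes the quadrature, the kernel heads, the gates, the stored trajectory and both stability estimates. The only theorem we quote is Stone--Weierstrass. No universality theorem for neural networks or transformers is assumed. The whole proof is in Appendix~\ref{app:proof}.

\emph{Uniform and causal attention.} Every layer has the same single head, with zero query and key weights. The construction in~\cite{adibi} uses full attention, whereas ours works with or without a causal mask.

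\paragraph{Connections to prior work.}
The closest method is the Stone--Weierstrass proof of transformer universality by Furuya, de Hoop and Peyr\'e~\cite{furuya}, which we compare with ours in Remark~\ref{rem:furuya}. Our argument combines three known ideas: networks built on averaged features~\cite{zaheer,pevny}, the algebra spanned by exponentials~\cite{diaconis,kouritzin}, and the evaluation of a wide network one term per layer~\cite{kidger}. Appendix~\ref{app:related} gives fuller attributions.

\section{Preliminaries}
\label{sec:prelim}

The sampler, the encoding and the architecture are all those of~\cite{adibi}.

\subsection{Estimation-free sampling}
\label{sec:efs}

Fix integers $N\ge2$ and $d,K\ge1$, and reals $\gamma>0$, $s>-2$ and $\epsilon>0$. A cloud $x=(x_1,\ldots,x_N)$ in $\R^d$ defines the field
\[
F(y;x)=\frac{2}{N(N-1)}\sum_{\ell=1}^N
\left(y-x_\ell-\frac{y-x_\ell}{(\|y-x_\ell\|^2+\epsilon)^{s/2+1}}\right).
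\]
In the notation of~\cite{adibi}, $F(x_i;x)=\nabla_{x_i}E_{N,\epsilon}(x)$ and $F(z;x)=\nabla_zV_{N,\epsilon}(z;x)$. On the input $\omega=(x_1^{(0)},\ldots,x_N^{(0)},z^{(K)})$, the sampler computes
\begin{align*}
x_i^{(j+1)}&=x_i^{(j)}-\gamma F(x_i^{(j)};x^{(j)}), && j=0,\ldots,K-1,\\
z^{(j-1)}&=z^{(j)}+\gamma F(z^{(j)};x^{(j)}), && j=K,\ldots,1.
\end{align*}
Write $G(\omega)=z^{(0)}$ for its output. Since $\epsilon>0$, the field is continuous, so \emph{$G$ is continuous}. The field ignores the order of the cloud, so relabeling the initial particles relabels each $x^{(j)}$ and changes no $z^{(j)}$. Hence \emph{$G$ is symmetric in the particles}.

\subsection{Embedding encoding}
\label{sec:enc}

The prompt $\Enc(\omega)$ has $m=N+2$ rows of length $p=(K+4)d+K+6$. A row consists of the registers
\[
[\,x^{[0]},\ldots,x^{[K]}\mid r^{[0]},\ldots,r^{[K]}\mid z\mid r_z\mid g\mid c\mid u\mid b\mid\eta\mid\xi\,],
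\]
where $x^{[j]},z,g,u\in\R^d$ and the others are scalars. Every row has $c=1$. The remaining entries are zero, except for
\[
\begin{array}{ll}
\text{row } i\le N: & x^{[0]}=x_i^{(0)},\quad r^{[0]}=\|x_i^{(0)}\|^2;\\[2pt]
\text{row } N+1: & z=z^{(K)},\quad r_z=\|z^{(K)}\|^2,\quad \xi=1;\\[2pt]
\text{row } N+2: & \eta=1.
\end{array}
\]
The readout $\Pi_{\mathrm{state}}$ returns the register $z$ of the last row.

\subsection{Transformer}
\label{sec:transformer}

By a \emph{network} we mean a map $y\mapsto A\,\ReLU(By+\beta)+\alpha$ of any finite hidden width. A transformer $\mathcal T_\theta$ is a finite composition of blocks
\[
Y=X+\mathrm{Attn}(X),\qquad X^+=Y+\mathrm{FF}(Y),
\]
where $\mathrm{FF}$ applies one network to each row. With a single head,
\[
\mathrm{Attn}(X)_i=
\frac{\sum_\ell e^{\langle X_iW_Q,\,X_\ell W_K\rangle}\,X_\ell W_V}
{\sum_\ell e^{\langle X_iW_Q,\,X_\ell W_K\rangle}}.
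\]
The sums run over all $\ell\le m$ under full attention, and over $\ell\le i$ under causal attention.

Networks are closed under linear combinations and under composition with linear maps on either side. They include the identity, since $t=\ReLU(t)-\ReLU(-t)$. Taking $\mathrm{FF}=\Phi-\mathrm{id}$, we can therefore make the second half of a block apply any network $\Phi:\R^p\to\R^p$ to every row.

\section{Approximation of Estimation-Free Sampling with Transformers}

\begin{theorem}[Transformer approximation of explicit EFS]
\label{thm:main}
Fix $N,d,K,\gamma,s,\epsilon$ as above, a compact set $\mathcal K\subset\R^d$, and a tolerance $\varepsilon>0$. There is a transformer $\mathcal T_\theta$ of finite depth and finite feedforward widths, depending only on these data, such that
\[
\bigl\|\Pi_{\mathrm{state}}\bigl(\mathcal T_\theta(\Enc(\omega))\bigr)-G(\omega)\bigr\|\le\varepsilon
\qquad\text{for all }\omega\in\mathcal K^{N+1}.
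\]
Moreover, all blocks can share one attention head with $W_Q=W_K=0$, and the same parameters work under full and causal attention.
\end{theorem}

This contains~\cite[Theorem~2]{adibi}. There $\mathcal K$ is assumed to contain every iterate of every admissible input, initial values included, so the admissible inputs form a subset of $\mathcal K^{N+1}$.

The proof, in Appendix~\ref{app:proof}, rests on one identity. If $\bar f$ denotes the average of a scalar network $f$ over the rows of the prompt, then
\begin{equation}
\label{eq:key}
e^{\bar f_1}\,e^{\bar f_2}=e^{\overline{f_1+f_2}}.
\end{equation}
Thus the \emph{linear span} of the functions $e^{\bar f}$ is already an algebra, and the transformer never has to multiply. For each term of a linear combination, a feedforward layer writes $f$ into every row, attention averages it, and the next feedforward layer adds the term to a running total.

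\begin{remark}[Relation to Furuya et al.~\cite{furuya}]
\label{rem:furuya}
Theorem~1 of~\cite{furuya} approximates continuous in-context maps with a token dimension independent of the accuracy and of the context length. Adapting it to the present encoding and block structure is another route to the theorem of Adibi et al., but that route moves the work into the cited proof. Besides Stone--Weierstrass, that proof needs the injectivity of a Laplace-type transform of measures. It then evaluates sums of products of attention outputs, using approximate multiplications whose results enter later layers. Here one ReLU unit replaces the injectivity lemma, identity~\eqref{eq:key} eliminates the products, and the layers compute their target exactly. Their theorem is more general, since it covers all context lengths and all output tokens at once.
\end{remark}

\section{Discussion and Limitations}

\paragraph{Size of the transformer.}
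Like the original statement, Theorem~\ref{thm:main} gives no bound on depth or hidden width. The construction of~\cite{adibi} has $2K(Q+1)+1$ blocks, where $Q$ is the size of a one-dimensional quadrature rule. Our depth is governed by the number of terms in an approximation of a function of $(N+1)d$ variables, and it may be far larger. Their construction remains the natural starting point for efficiency bounds, or when the hidden states should contain the intermediate iterates.

\paragraph{Expressivity and mechanism.}
Adibi et al.\ caution that their theorem does not determine the geometry of the hidden states. Our construction illustrates this, since its stored particles never move and its registers $x^{[1]},\ldots,x^{[K]}$ stay zero. The proof applies unchanged to any continuous map $G:\mathcal K^{N+1}\to\R^d$ that is symmetric in the particles. In particular, it covers step sizes that follow a fixed schedule.

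\appendix

\section{Related Work}
\label{app:related}

\paragraph{Functions of sets and measures.}
Deep Sets~\cite{zaheer} represents symmetric functions through pooled features. Pevn\'y and Kova\v{r}\'ik~\cite{pevny} prove that networks with mean pooling are universal on compact sets of measures. Our estimate~\eqref{eq:approx} is essentially a finite-sample case of their result, which we prove directly. A universal model that pools only once needs a pooled dimension that grows with the size of the set~\cite{wagstaff}. This is why we pool repeatedly.

\paragraph{Exponentials and registers.}
Applying Stone--Weierstrass to a span of exponentials is classical for ridge functions; see~\cite{diaconis}. A version for general families closed under addition appears in~\cite{kouritzin}. Keeping the input intact while adding one term per layer to an output register is the register model of Kidger and Lyons~\cite{kidger}.

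\paragraph{Universality of transformers.}
Yun et al.~\cite{yun} prove universality in $L^p$. Uniform approximation at fixed token dimension is proved in~\cite{furuya,furuya2} by evaluating polynomials in attention outputs sequentially, and both papers also treat causal attention. Uniform attention as an averaging device is standard. It appears in~\cite{siegel}, and for the attractive part of the force in~\cite{adibi}. De Feo~\cite{defeo} also approximates first and then realizes the approximant exactly. That construction relies on positional encodings, which the EFS prompt does not give to its particles.

\paragraph{Positioning.}
We claim none of these devices as new. Our contribution is to combine them into a short, self-contained proof of the EFS theorem that fits its prescribed encoding and extends it to causal attention.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Let $\Omega=\mathcal K^{N+1}$, and let $a$ denote the first coordinate of the register $u$. Write a row as $(w,a,b,g)$, where $w\in\R^{p-d-2}$ collects all the other coordinates. Row $i$ of the prompt is then $(w_i(\omega),0,0,0)$, with $w_i$ continuous. For a scalar network $f$ on $\R^{p-d-2}$, define the continuous function
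\[
\bar f(\omega)=\frac1m\sum_{i=1}^m f(w_i(\omega)).
\]

\subsection{Averages determine the output}
\label{app:sep}

We claim that if $G(\omega)\ne G(\omega')$, then $\bar f(\omega)\ne\bar f(\omega')$ for some $f$.

The unordered list of the $w_i(\omega)$ determines $z^{(K)}$, from the entry with $\xi=1$. It also determines the particles up to order, from the entries with $\xi=\eta=0$. Since $G$ is symmetric, the lists for $\omega$ and $\omega'$ are not rearrangements of each other. Cancel their common entries in pairs. Two nonempty lists remain, with no entry in common.

Let $y$ have the largest norm among all remaining entries, and say that it belongs to the list of $\omega$. Every remaining entry $y'\ne y$ satisfies
\[
2\langle y,y'\rangle=\|y\|^2+\|y'\|^2-\|y-y'\|^2<2\|y\|^2 .
\]
So for $t$ slightly below $\|y\|^2$, the network $f(w)=\ReLU(\langle y,w\rangle-t)$ is positive at $y$ and zero at every such $y'$. The cancelled entries contribute equally to both averages, hence $\bar f(\omega)>\bar f(\omega')$.

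\subsection{Approximating the output}

We use the Stone--Weierstrass theorem in the following form~\cite{stone}.
\begin{quote}
\emph{Let $\Omega$ be compact, and let $\mathcal A\subset C(\Omega,\R)$ be an algebra containing the constants. If $\psi\in C(\Omega,\R)$, and any two points separated by $\psi$ are separated by some member of $\mathcal A$, then $\psi$ is a uniform limit of members of $\mathcal A$.}
\end{quote}
(This is the usual statement, applied to the compact Hausdorff space obtained by identifying the points that $\mathcal A$ does not separate.)

Let $\mathcal A$ be the linear span of the functions $e^{\bar f}$. It contains $1$, and it is an algebra by~\eqref{eq:key}, because a sum of networks is a network. By Appendix~\ref{app:sep}, the theorem applies to each coordinate of $G$. Hence there are scalar networks $f_1,\ldots,f_H$ and vectors $v_1,\ldots,v_H\in\R^d$ with $\|G-\sum_hv_he^{\bar f_h}\|\le\varepsilon/2$ on $\Omega$.

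The functions $\bar f_1,\ldots,\bar f_H$ map $\Omega$ into one compact interval. Let $\varphi$ be the piecewise-linear interpolant of $\exp$ on a grid $t_0<\cdots<t_n$ spanning this interval. It is a network, since it has the form $e^{t_0}+\sum_{k<n}\lambda_k\ReLU(t-t_k)$. For a fine enough grid, $|\varphi-\exp|\cdot\sum_h\|v_h\|\le\varepsilon/2$ on the interval, and so
\begin{equation}
\label{eq:approx}
\Bigl\|G(\omega)-\sum_{h=1}^Hv_h\,\varphi\bigl(\bar f_h(\omega)\bigr)\Bigr\|\le\varepsilon
\qquad\text{for all }\omega\in\Omega .
\end{equation}

\subsection{Exact evaluation by a transformer}

Put $v_0=0$ and $f_{H+1}=0$. We use blocks numbered $h=0,\ldots,H$. In each block, $W_Q=W_K=0$, and $W_V$ is the linear map $(w,a,b,g)\mapsto(0,0,a,0)$. The attention step therefore changes only the registers $b$. In the last row it adds to $b$ the mean of $a$ over all $m$ rows, under full and causal attention alike. The second half of block $h$ applies the network
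\[
\Phi_h(w,a,b,g)=\bigl(w,\ f_{h+1}(w),\ 0,\ g+v_h\varphi(b)\bigr)
\]
to every row, as Section~\ref{sec:transformer} allows.

After block $h$, every row $i$ has $(w,a,b)=(w_i,f_{h+1}(w_i),0)$. So for $h\ge1$, the attention step of block $h$ sets $b=\bar f_h(\omega)$ in the last row, and $\Phi_h$ then adds $v_h\varphi(\bar f_h(\omega))$ to $g$ in that row. Block $0$ leaves $g=0$. After block $H$, the register $g$ of the last row is thus exactly the sum in~\eqref{eq:approx}.

Finally, compose $\Phi_H$ with the linear map that overwrites $z$ by $g$. The result is still a network, and the readout now equals that sum. No choice depended on $\omega$, so~\eqref{eq:approx} proves the theorem. \qed

\section{The Closed-form Diffusion Warm-up}

Theorem~1 of~\cite{adibi} is an exact identity and is not used above. For completeness we condense its proof. The idea here is entirely theirs.

Fix a schedule $(t_\ell,h_\ell)_{\ell<L}$ with $0<t_\ell<1$, a smoothing level $\sigma\ge0$, and vectors $\epsilon_1,\ldots,\epsilon_M\in\R^d$. With $t=t_\ell$ and $\beta=h_\ell/(1-t)$, the smoothed closed-form diffusion step is
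\[
z_{\ell+1}=(1-\beta)z_\ell+\frac{\beta}{M}\sum_{n=1}^M\sum_{i=1}^N\pi_i(z_\ell+\sigma\epsilon_n)\,x_i,
\qquad
\pi_i(y)\propto e^{-\|y-tx_i\|^2/(2(1-t)^2)},
\]
where $\sum_i\pi_i=1$. The unsmoothed step is the case $\sigma=0$, $M=1$. The prompt has $N$ rows $(x_i,\|x_i\|^2,z,k,1)$. Initially $k=0\in\R^d$ in every row, while $z=z_0$ in the last row and $z=0$ elsewhere. The assertion is that $L$ blocks, independent of the $x_i$ and of $z_0$, leave $z_L$ in the register $z$ of the last row.

For step $\ell$, take $M$ heads and add their outputs. Head $n$ has query $(1-t)^{-2}\bigl(t(z+\sigma\epsilon_n),-t^2/2\bigr)$, key $(x_i,\|x_i\|^2)$, and value $x_i/M$, written to $k$. All three are linear in the row. In the last row, the logits differ from the exponents defining $\pi_i(z+\sigma\epsilon_n)$ by a term independent of $i$, so the softmax weights are exactly these $\pi_i$. The linear update $(z,k)\mapsto((1-\beta)z+\beta k,\,0)$, which fixes the other registers, then performs the step and clears $k$. Stacking the $L$ blocks proves the assertion. \qed

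\end{document}
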